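\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sym}{\mathrm{sym}}

\begin{document}

\title[Near-optimal sampling via landscape modification]{Annealing with landscape modification is a near-optimal black-box sampler for Lipschitz Hamiltonians on spins and permutations}
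\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu\propto e^{-\mcH}$ be a distribution on a finite set, where $\mcH$ is available only through evaluations and changes by at most $L$ under one move of a proposal chain. We assume that the moves form a symmetric, conjugation-invariant generating set of a transitive group, as single-spin updates and transpositions do. We study the landscape-modified annealing algorithm of Choi and Zhang with $f(x)=e^x-1$ and a slow exponential decay of the penalty. For sampling to total variation distance $1/4$, we prove that no algorithm improves on its worst-case number of evaluations by more than an explicit factor. For spins and permutations this factor is polynomial in the system size and $L$.

Both bounds are governed by the smallest overlap between the uniform distribution and the Gibbs distribution of an $L$-Lipschitz Hamiltonian. The upper bound comes from a spectral gap estimate in which this overlap replaces the critical height. We also give a target-dependent version, and a Chernoff bound for the self-normalized estimator.

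For $n$ spins with $q$ values, where $q$ and $L$ are fixed, the optimal cost is $\exp(n\kappa_q(L)+\mcO(\sqrt n))$ for an explicit Chernoff information $\kappa_q(L)$. For $q=2$ and odd $n$, the worst-case exponent of classical simulated annealing is at least four times as large, under every monotone cooling schedule.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A sampler for a Gibbs distribution $\mu\propto e^{-\mcH}$ on a finite set $\mcX$ is often given little more than a routine that evaluates $\mcH$. The Metropolis-Hastings (MH) algorithm needs nothing else, but it is slow when high barriers separate the modes of $\mu$. Many remedies flatten the target, among them umbrella sampling \citep{TV77}, simulated annealing \citep{KGV83} and simulated tempering \citep{MP92}. Their sharper guarantees usually require information about the modes, such as a partition into pieces on which the chain mixes well \citep{WSH09}.

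\emph{Landscape modification} flattens $\mcH$ only above a threshold $c$, by an amount set by a function $f$ and a penalty $\alpha$. It goes back to \citet{FQG97} and was brought to MH chains by \citet{C24}. \citet{CZ21} made it into a sampler, either by reweighting at fixed $\alpha$ or by annealing $\alpha$ to zero, and sought guarantees that do not depend on the model. Their work leads to three questions. What is the best model-independent guarantee for the method? Is it better than that of ordinary annealing? Could another algorithm do better still?

We answer these questions for Hamiltonians that change by at most $L$ under one proposed move. Nothing is assumed about the number or shape of the modes. The proposal must be conjugation-invariant (Assumption \ref{assump:Q}), which covers single-spin updates and random transpositions. Writing $\gamma$ for the uniform distribution, the answers are expressed through
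$$\theta_L:=\min_{\nu}\,\big(1-\|\nu-\gamma\|_{TV}\big),$$
where $\nu$ runs over the Gibbs distributions of all such Hamiltonians. Our contributions are the following.

\begin{itemize}
\item \textbf{Near-optimality of the annealing algorithm} (Theorems \ref{thm:anneal} and \ref{thm:lower}): Every algorithm that samples all these targets to accuracy $1/4$ needs at least $1/(64\theta_L)-1/4$ evaluations in the worst case. The landscape-modified chain with $f(x)=e^x-1$ and $\alpha_t=e^{-t/T}$, for a suitable $T$, needs $1/\theta_L$ evaluations times a factor that is polynomial for spins and permutations. It stores one configuration and uses neither the partition function nor the ground-state energy.

\item \textbf{A spectral gap bound that does not involve the critical height} (Theorems \ref{thm:gap} and \ref{thm:const}): If an $L$-Lipschitz Gibbs distribution dominates a constant multiple of $\gamma$, then its MH chain has spectral gap at least $\theta_L$, up to a factor depending only on the proposal and that constant. The dependence on $\theta_L$ is sharp.

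\item \textbf{The exact exponent for spins, and a fourth-power gain over cooling} (Theorems \ref{thm:spins} and \ref{thm:SA}): On $\{-1,1\}^n$ with $L$ fixed, the optimal cost is $\exp(n\kappa_2(L)+\mcO(\sqrt n))$, where
$$\kappa_2(L)=\max_{0\le\beta\le1}\big\{\beta\ln\cosh(L/2)-\ln\cosh(\beta L/2)\big\}\le\tfrac14\ln\cosh(L/2).$$
For odd $n$, simulated annealing needs time $\cosh(L/2)^{n-o(n)}$ in the worst case, even if its monotone cooling schedule is tailored to $\mcH$.
\end{itemize}

These are black-box results, and for fixed $L$ the costs on $n$ spins are exponential in $n$. Structured targets, such as ferromagnetic Ising models, can be far easier. The lower bound also shows that the general polynomial estimate in \citet[Theorem 5.3]{CZ21} cannot hold as stated; see Remark \ref{rk:CZ}.

The proof turns a bottleneck of the chain into a hard instance for all algorithms. A slowly relaxing function gives a distribution that lives on a small set and violates the Lipschitz condition only slightly. We repair it by moving little mass, and then hide the repaired distribution at a random location. The extremal targets never have to be identified, so no isoperimetric theorem is needed.

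The closest results on optimal black-box sampling that we know concern other classes. \citet{MN07} showed that self-normalized importance sampling is optimal for integration when only the oscillation of $\mcH$ is bounded. For smooth potentials on $\mathbb R^d$ with a second moment bound, \citet{HZ25} run Langevin dynamics on a truncated potential and match a lower bound up to a constant in the exponent. The preprint \citet{GT26} finds the sharp dimension-free query order for Lipschitz tilts of a Gaussian, with samplers that use the Gaussian structure. There too, locating the mass is as hard as sampling. Our lower bound is the standard hidden-well argument, used in these papers and by \citet{O26}. What is new here is the matching upper bound on discrete spaces, attained by a single MH chain.

With $f(x)=e^x-1$ the modified target is comparable to a defensive mixture \citep{H95} of $\mu$ and $\gamma$. The gap bounds for mixtures of \citet{MR02} and \citet{S19} need a gap for each component, which we do not have for $\mu$. Repairing a function one direction at a time is an idea from property testing \citep{GGLRS00,JR13}. \citet{DM14} and \citet{FF25} used inequalities of this type to bound the gap of the random walk on a monotone subset of the cube. Our repair lemma is a multiplicative, mass-preserving version that also holds for non-abelian groups.

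Section \ref{sec:prelim} describes the setting and Section \ref{sec:gap} proves the gap bound. Sections \ref{sec:const} and \ref{sec:time} treat constant and time-dependent penalties. Section \ref{sec:apps} applies the results to spins and permutations.

\subsection{Notations}

We write $x_+=\max\{x,0\}$, $x\wedge y=\min\{x,y\}$ and $x\vee y=\max\{x,y\}$. Measures on $\mcX$ are row vectors, and inequalities between measures or functions are pointwise. We set $\pi(g)=\sum_x\pi(x)g(x)$, and $\|\xi\|_{TV}=\frac12\|\xi\|_1$ for a signed measure $\xi$. The extreme values of $\mcH$ are $\mcH_{\min}$ and $\mcH_{\max}$. The letter $C$ denotes a sufficiently large universal constant. Constants in $\mcO(\cdot)$ are universal, except that they may depend on parameters declared to be fixed.

\section{Preliminaries}\label{sec:prelim}

The following assumption is in force throughout.

\begin{assumption}[Conjugation-invariant proposal]\label{assump:Q}
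A finite group $\Gamma$ acts transitively on $\mcX$, and $|\mcX|\ge2$. The set $S\subset\Gamma\setminus\{\mathrm{id}\}$ generates $\Gamma$ and is closed under inversion and conjugation. The proposal generator is
$$Qg(x)=\frac1{|S|}\sum_{s\in S}\big(g(sx)-g(x)\big).$$
\end{assumption}

Thus $Q$ is symmetric and irreducible, and each $h\in\Gamma$ is an automorphism of the graph with edges $\{x,sx\}$. Let $d$ be the distance in this graph and $D$ its diameter. Let $m$ be the largest order of an element of $S$, and let $\tau=1/\lambda_2(-Q)$ be the inverse spectral gap of $Q$. We put
$$\Lambda:=\tau+m|S|D.$$
For single-spin flips on $\{-1,1\}^n$ we have $\Lambda=\mcO(n^2)$.

For a positive probability $\pi$, the MH generator $M_\pi$ has off-diagonal entries $Q(x,y)(1\wedge\pi(y)/\pi(x))$. It is reversible with respect to $\pi$, with Dirichlet form
$$\mcE_\pi(g)=\frac1{2|S|}\sum_{x\in\mcX}\sum_{s\in S}\big(\pi(x)\wedge\pi(sx)\big)\big(g(x)-g(sx)\big)^2$$
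and spectral gap $\lambda_2(-M_\pi)=\inf_g\mcE_\pi(g)/\Var_\pi(g)$.

\subsection{Lipschitz Hamiltonians and the overlap}

Let $L>0$. We call $\mcH$ \emph{$L$-Lipschitz} if $|\mcH(sx)-\mcH(x)|\le L$ for all $x\in\mcX$ and $s\in S$. The corresponding Gibbs distributions form the compact convex set
$$\mcP_L:=\{\nu\text{ a probability on }\mcX:\ \nu(sx)\ge e^{-L}\nu(x)\text{ for all }x,s\}.$$

\begin{definition}[Overlap]
The overlap of a probability $\nu$ is
$$\ov(\nu):=\sum_x\nu(x)\wedge\gamma(x)=1-\|\nu-\gamma\|_{TV}.$$
For a target $\mu$ and $\rho\in[0,1]$, let
$$\mcP_L(\mu,\rho):=\{\nu\in\mcP_L:\rho\nu\le\mu+\gamma\},$$
and define
$$\theta_L:=\min_{\nu\in\mcP_L}\ov(\nu),\qquad\theta_L(\mu,\rho):=\min_{\nu\in\mcP_L(\mu,\rho)}\ov(\nu)\ge\theta_L.$$
\end{definition}

The members of $\mcP_L(\mu,\rho)$ are the Lipschitz components of $\mu+\gamma$ with weight at least $\rho$. The number $\theta_L(\mu,\rho)$ measures how well such a component can be hidden from uniform search.

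An \emph{algorithm} is a randomized procedure that evaluates $\mcH$ at adaptively chosen points and returns a point of $\mcX$. It need not follow the moves of $Q$. Its \emph{cost} is the expected number of evaluations, and all other computation is free. Since $Q$ proposes at rate one, running any of the chains below for time $t$ costs at most $t+\mcO(1)$.

\subsection{Landscape-modified Hamiltonian with $f(x)=e^x-1$}

\begin{assumption}\label{assump:H}
The Hamiltonian $\mcH$ is $L$-Lipschitz, $f(x)=e^x-1$, and $c\le\mcH_{\min}+1$.
\end{assumption}

\citet{CZ21} take $c$ slightly above $\mcH_{\min}$. We also allow smaller values, such as $c=\mcH(x_0)-LD$ for an arbitrary state $x_0$. For $\alpha\in[0,1]$ define
$$w_\alpha(x):=\exp\Big(-\int_c^{\mcH(x)}\frac{du}{1+\alpha f((u-c)_+)}\Big),\qquad z_\alpha:=\gamma(w_\alpha),\qquad\mu_\alpha:=\frac{w_\alpha\gamma}{z_\alpha}.$$
Up to an additive constant, $-\ln w_\alpha$ is their modified Hamiltonian $\mcH^f_{1,\alpha,c}$, so $\mu_\alpha$ is their $\mu^f_{1,\alpha,c}$. In particular $w_0=e^{c-\mcH}$ and $\mu_0=\mu$. We abbreviate $M_\alpha:=M_{\mu_\alpha}$.

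\begin{lemma}\label{lem:f}
Suppose Assumption \ref{assump:H} holds. For $\alpha\in(0,1)$ let $\ell_\alpha:=\alpha^{1/(1-\alpha)}$, and let $\ell_1:=1/e$. For $\alpha\in(0,1]$,
\begin{enumerate}
\item $\mu_\alpha\in\mcP_L$;
\item $w_\alpha$ is non-decreasing in $\alpha$, and $w_\alpha/\ell_\alpha$ is non-increasing in $\alpha$;
\item $\alpha/e\le\ell_\alpha\le\alpha$ and $w_0\vee\ell_\alpha\le w_\alpha\le(w_0+\alpha)\wedge e$.
\end{enumerate}
\end{lemma}

\begin{proof}
The integrand defining $w_\alpha$ lies in $(0,1]$, which gives (1). Where $\mcH\le c$ we have $w_\alpha=w_0\in[1,e]$. Where $\mcH>c$, the function $w_\alpha$ increases with $\alpha$, and for $\alpha<1$ integration gives
$$w_\alpha=\big((1-\alpha)w_0+\alpha\big)^{1/(1-\alpha)}\le(1-\alpha)w_0+\alpha\le1.$$
The same computation shows that the integral over $[c,\infty)$ equals $-\ln\ell_\alpha$. Hence
$$\frac{w_\alpha(x)}{\ell_\alpha}=\exp\int_{\mcH(x)}^\infty\frac{du}{1+\alpha f((u-c)_+)},$$
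which is at least $1$ and non-increasing in $\alpha$. Finally, $\ell_\alpha/\alpha=\alpha^{\alpha/(1-\alpha)}\in[1/e,1]$ because $\alpha\ln(1/\alpha)\le1-\alpha$. The case $\alpha=1$ follows by continuity.
\end{proof}

Item (3) gives $z_0\vee\ell_\alpha\le z_\alpha\le z_0+\alpha$, and therefore
\begin{equation}\label{eq:mixture}
\frac{\ell_\alpha}{z_\alpha}\ge\frac{\alpha}{e(z_0+\alpha)},\qquad
\Big(\frac{\ell_\alpha}{z_\alpha}\,\gamma\Big)\vee\Big(\frac{z_0}{z_0+\alpha}\,\mu\Big)\le\mu_\alpha\le\mu+\frac{\alpha}{z_0}\,\gamma.
\end{equation}

\section{Spectral gap bounds in terms of the overlap}\label{sec:gap}

The perturbation lemma of \citet{HS87} compares $M_\pi$ with $Q$ at a cost exponential in the oscillation of $\ln\pi$. When $\pi$ is bounded below by a multiple of $\gamma$, the next theorem replaces that cost by an inverse overlap.

\begin{theorem}[Spectral gap and overlap]\label{thm:gap}
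Suppose Assumption \ref{assump:Q} holds. Let $\pi\in\mcP_L$ satisfy $\pi\ge\gamma/B$ for some $B\ge1$. For every non-constant $g:\mcX\to\mathbb R$ there is $\nu\in\mcP_L$ such that
$$\ov(\nu)\Var_\pi(g)\le22B\Lambda\,\mcE_\pi(g)\qquad\text{and}\qquad\frac{\Var_\pi(g)}{16\|g\|_\infty^2}\,\nu\le\pi.$$
In particular,
$$\lambda_2(-M_\pi)\ge\frac{\theta_L}{22B\Lambda}.$$
\end{theorem}

\begin{rk}[Sharpness]
Let $\nu$ attain $\theta_L$, and put $\pi=(\nu+\gamma)/2$ and $A=\{\nu>\gamma\}$. Then $\gamma(A)+\nu(A^c)=\theta_L$, so both $A$ and $A^c$ have $\pi$-mass at least $(1-\theta_L)/2$. Since $\pi\le\gamma$ on $A^c$, we have $\mcE_\pi(\mathbf 1_A)\le\gamma(A)$. Hence $\lambda_2(-M_\pi)\le4\theta_L/(1-\theta_L)^2$.
\end{rk}

\begin{rk}
The theorem is not tied to our choice of $f$. As $\mcP_L$ is convex, it also applies to a mixture of the distributions proportional to $e^{-\beta\mcH}$, $\beta\in[0,1]$, that gives weight $1/B$ to $\beta=0$.
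\end{rk}

For $b\in(0,1)$ and $u:\mcX\to[0,\infty)$, define the \emph{violation}
$$V_b(u):=\sum_{x\in\mcX}\sum_{s\in S}\big(bu(x)-u(sx)\big)_+.$$
A probability $u$ has $V_b(u)=0$ exactly when $u\in\mcP_{\ln(1/b)}$. The main step is to show that a small violation can be removed by moving a small mass.

\begin{lemma}[Repair]\label{lem:repair}
Let $u$ be a probability on $\mcX$, and let $p\ge u$ be a function with $V_b(p)=0$. Then there is a probability $v\le p$ with
$$V_b(v)=0\qquad\text{and}\qquad\|u-v\|_{TV}\le mV_b(u).$$
\end{lemma}

We prove the lemma in Section \ref{subsec:repair} and the theorem in Section \ref{subsec:gap}.

\subsection{Proof of Lemma \ref{lem:repair}}\label{subsec:repair}

We begin with a single cycle. For $k\ge2$ and $i,j\in\mathbb Z_k$, write $i\sim j$ if $j\in\{i-1,i+1\}$. For $a\in[0,\infty)^{\mathbb Z_k}$ put
$$J_{ij}(a):=(ba_i-a_j)_+,\qquad V^\circ(a):=\sum_{i\sim j}J_{ij}(a),$$
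where the sum is over ordered pairs.

\begin{lemma}\label{lem:cycle}
There is a map $\Pi$ from $[0,\infty)^{\mathbb Z_k}$ to itself that preserves order and total mass, commutes with rotations and with multiplication by positive constants, and satisfies
\begin{enumerate}
\item $\|(\Pi a-\Pi a')_+\|_1\le\|(a-a')_+\|_1$;
\item $V^\circ(\Pi a)=0$;
\item $\|\Pi a-a\|_1\le2kV^\circ(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
$$(Fa)_i:=a_i+\frac14\sum_{j:\,j\sim i}\big(J_{ji}(a)-J_{ij}(a)\big).$$
Each of the at most two summands is non-decreasing in $a_j$ and has slope at least $-2$ in $a_i$. So $F$ preserves order, and $F0=0$ shows that it preserves non-negativity. It also preserves mass and commutes with rotations and positive scalars. As observed in general by \citet{CT80}, it follows that
$$\|(Fa-Fa')_+\|_1\le\sum_i\big(F(a\vee a')-Fa'\big)_i=\|(a-a')_+\|_1.$$
In particular $F$ does not increase $\ell^1$ distances.

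Let $\Sigma(a):=\sum_{i\sim j}J_{ij}(a)^2$. Since $a_i-a_j\ge J_{ij}$ whenever $J_{ij}>0$,
$$2\langle a,Fa-a\rangle=-\frac12\sum_{i\sim j}J_{ij}\,(a_i-a_j)\le-\frac12\Sigma(a).$$
The Cauchy-Schwarz inequality gives $\|Fa-a\|_2^2\le\frac18\sum_{i\sim j}(J_{ji}-J_{ij})^2\le\frac14\Sigma(a)$. Thus $\|Fa\|_2^2\le\|a\|_2^2-\frac14\Sigma(a)$, and $\Sigma(F^ra)\to0$ as $r\to\infty$. The bounded sequence $(F^ra)$ therefore has a limit point $a^*$ with $V^\circ(a^*)=0$. This is a fixed point of $F$, so $\|F^ra-a^*\|_1$ is non-increasing and the whole sequence converges. The map $\Pi:=\lim_rF^r$ inherits the properties of $F$, and satisfies (1) and (2).

For (3), let $\bar a_i:=\max_jb^{|i-j|}a_j$, where $|i-j|$ is the distance on the cycle. Then $\bar a\ge a$ and $V^\circ(\bar a)=0$, so $\Pi\bar a=\bar a$. Along a geodesic $j_0,\dots,j_r=i$,
$$b^ra_{j_0}-a_i=\sum_{l=0}^{r-1}b^{r-1-l}\big(ba_{j_l}-a_{j_{l+1}}\big)\le V^\circ(a).$$
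Hence $\|\bar a-a\|_1\le kV^\circ(a)$, and
$$\|\Pi a-a\|_1\le\|\Pi a-\Pi\bar a\|_1+\|\bar a-a\|_1\le2kV^\circ(a).$$
\end{proof}

We now prove Lemma \ref{lem:repair}, first when $\mcX=\Gamma$ with the action by left multiplication. We shall repair along right multiplications, which commute with this action.

Fix $s\in S$, of order $k\le m$. Identify each coset $\mathcal C=x\langle s\rangle$ with $\mathbb Z_k$ through $j\mapsto xs^j$, and let $\Pi_su$ be the result of applying $\Pi$ to $u$ on every coset. As $\Pi$ commutes with rotations, the choice of the representatives $x$ does not matter. Put $W_s(u):=\sum_{\mathcal C}V^\circ(u|_{\mathcal C})$. By Lemma \ref{lem:cycle}(3),
\begin{equation}\label{eq:cost}
\|\Pi_su-u\|_{TV}\le mW_s(u).
\end{equation}
We claim that
\begin{equation}\label{eq:gain}
V_b(\Pi_su)\le V_b(u)-W_s(u).
\end{equation}
To see this, split $V_b(u)$ into the terms
$$V_{s',\mathcal C}(u):=\sum_{y\in\mathcal C}\big(bu(y)-u(s'y)\big)_+,\qquad s'\in S,\quad\mathcal C=x\langle s\rangle.$$
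With $a_j=u(xs^j)$ and $a'_j=u(s'xs^j)$, Lemma \ref{lem:cycle}(1) gives
$$V_{s',\mathcal C}(\Pi_su)=\|(\Pi(ba)-\Pi a')_+\|_1\le\|(ba-a')_+\|_1=V_{s',\mathcal C}(u).$$
So no term increases. Next, the set $\{xsx^{-1},xs^{-1}x^{-1}\}$ is contained in $S$, and its elements send $xs^j$ to $xs^{j\pm1}$. The terms $V_{s',\mathcal C}$ with $s'$ in this set add up to $V^\circ(u|_{\mathcal C})$ before the repair, and to zero after it. Summing over $\mathcal C$ proves \eqref{eq:gain}.

Since $yS=Sy$ for all $y\in\Gamma$,
\begin{equation}\label{eq:leftright}
V_b(u)=\sum_{s\in S}\sum_{y\in\Gamma}\big(bu(y)-u(ys)\big)_+\le\sum_{s\in S}W_s(u).
\end{equation}
Let $u_0=u$ and $u_{r+1}=\Pi_{s_r}u_r$, where $s_r$ maximizes $W_s(u_r)$. By \eqref{eq:gain} and \eqref{eq:leftright}, $V_b(u_{r+1})\le(1-1/|S|)V_b(u_r)$. By \eqref{eq:cost} and \eqref{eq:gain},
$$\sum_{r\ge0}\|u_{r+1}-u_r\|_{TV}\le m\sum_{r\ge0}\big(V_b(u_r)-V_b(u_{r+1})\big)=mV_b(u).$$
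So $u_r$ converges to a probability $v$ with $V_b(v)=0$ and $\|u-v\|_{TV}\le mV_b(u)$. The identity in \eqref{eq:leftright}, applied to $p$, shows that $W_s(p)=0$ for all $s$. Thus $\Pi_sp=p$, and $v\le p$ because each $\Pi_s$ preserves order.

For a general $\mcX$, fix $o\in\mcX$ with stabilizer $\Gamma_o$. Lift $u$ to $\hat u(h):=u(ho)/|\Gamma_o|$, and lift $p$ in the same way. This preserves mass and violation. Let $\hat v$ be the repair of $\hat u$, and set $v(x):=\sum_{h:\,ho=x}\hat v(h)$. Then $v\le p$ and $\|u-v\|_{TV}\le\|\hat u-\hat v\|_{TV}$. Finally, $v(sx)=\sum_{h:\,ho=x}\hat v(sh)\ge bv(x)$. \qed

\subsection{Proof of Theorem \ref{thm:gap}}\label{subsec:gap}

First, we construct a distribution with small support. Let $g_0:=g-\gamma(g)$ and $\sigma^2:=\pi(g_0^2)\ge\Var_\pi(g)$, and put
$$\varphi:=\big(|g_0|-\sigma/2\big)_+,\qquad u:=\frac{\varphi^2\pi}{\pi(\varphi^2)},\qquad A:=\{\varphi>0\}.$$
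From $|g_0|\le\varphi+\sigma/2$ and the triangle inequality in $\ell^2(\pi)$, we get $\pi(\varphi^2)\ge\sigma^2/4$. Hence $u\le K\pi$ with $K:=16\|g\|_\infty^2/\sigma^2$. Chebyshev's inequality and $\gamma\le B\pi$ give
\begin{equation}\label{eq:support}
\gamma(A)\le\frac{4\Var_\gamma(g)}{\sigma^2}\le\frac{4\tau\,\mcE_\gamma(g)}{\sigma^2}\le\frac{4B\tau\,\mcE_\pi(g)}{\sigma^2}.
\end{equation}

Next, we bound the violation of $u$ for $b:=e^{-L-1/D}$. The slack $1/D$ makes the bound linear in the Dirichlet form. For real $a,a'$ we have $a^2\le(1+1/D)a'^2+(1+D)(a-a')^2$. As $e^{-1/D}\le D/(D+1)$, this yields
$$e^{-1/D}a^2-a'^2\le D(a-a')^2.$$
If $y=sx$, then $e^{-L}\pi(x)\le\pi(x)\wedge\pi(y)\le\pi(y)$, and so
$$b\pi(x)\varphi(x)^2-\pi(y)\varphi(y)^2\le D\big(\pi(x)\wedge\pi(y)\big)\big(\varphi(x)-\varphi(y)\big)^2.$$
Summing, and using $|\varphi(x)-\varphi(y)|\le|g(x)-g(y)|$, we obtain
\begin{equation}\label{eq:violation}
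V_b(u)\le\frac{8|S|D\,\mcE_\pi(g)}{\sigma^2}.
\end{equation}
Apply Lemma \ref{lem:repair} with $p=K\pi$. Since $u(A^c)=0$, the repaired probability $v$ satisfies
$$\ov(v)\le\gamma(A)+v(A^c)\le\gamma(A)+mV_b(u)\le\frac{8B\Lambda\,\mcE_\pi(g)}{\sigma^2}$$
by \eqref{eq:support} and \eqref{eq:violation}.

Finally, we remove the slack. Let $\bar v(x):=\max_ye^{-Ld(x,y)}v(y)$. Since $v(x)\ge b^{d(x,y)}v(y)$ and $d\le D$, we have $v\le\bar v\le ev$. Since $v\le K\pi$ and $\pi\in\mcP_L$, we have $\bar v\le K\pi$. The probability $\nu:=\bar v/\|\bar v\|_1$ belongs to $\mcP_L$ and is at most $\bar v$. Therefore $\nu\le K\pi$ and $\ov(\nu)\le e\ov(v)$. Both claims follow from $8e<22$ and $\sigma^2\ge\Var_\pi(g)$. \qed

\section{Constant penalty $\alpha_t=\alpha$}\label{sec:const}

By \eqref{eq:mixture}, the choice $\alpha\approx z_0$ makes $\mu_\alpha$ dominate constant multiples of both $\gamma$ and $\mu$. The first property controls convergence and the second controls the importance weights. Let $(X_t)_{t\ge0}$ be the chain with generator $M_\alpha$. The self-normalized estimator of $\mu(g)$ is
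$$\widehat\mu_t(g):=\frac{\int_0^t(gw_0/w_\alpha)(X_r)\,dr}{\int_0^t(w_0/w_\alpha)(X_r)\,dr}.$$

\begin{theorem}\label{thm:const}
Suppose Assumptions \ref{assump:Q} and \ref{assump:H} hold. Let $\alpha\in(0,1]$ and $R\ge1$.
\begin{enumerate}
\item (Convergence) If $\alpha\ge z_0/R$, then $\lambda_2(-M_\alpha)\ge\theta_L/(120R\Lambda)$.
\item (Chernoff bound) Suppose $z_0/R\le\alpha\le Rz_0$. Let $\|g\|_\infty\le1$, $\eta>0$ and $\varepsilon\in(0,1)$. Then $\mathbb P_x(|\widehat\mu_t(g)-\mu(g)|\ge\eta)\le\varepsilon$ for every $x$, provided that
$$t\ge\frac{CR^3\Lambda}{\theta_L\eta^2}\ln\frac{R|\mcX|}{\varepsilon}.$$
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:const}}

By \eqref{eq:mixture}, $\mu_\alpha\ge\gamma/(2eR)$. Item (1) follows from Theorem \ref{thm:gap}, as $44e<120$.

For item (2) we recall the Feynman-Kac argument of \citet{W00}. Write $\pi=\mu_\alpha$ and $\lambda=\lambda_2(-M_\alpha)$, and let $\pi(U)=0$. If $\pi(\psi^2)=1$, then
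$$\pi(U\psi^2)=\pi\big(U(\psi-\pi(\psi))(\psi+\pi(\psi))\big)\le2\|U\|_\infty\sqrt{\mcE_\pi(\psi)/\lambda}.$$
So for $a>0$ the top eigenvalue of the self-adjoint operator $M_\alpha+aU$ is at most $a^2\|U\|_\infty^2/\lambda$, and
$$\mathbb E_x\exp\Big(a\int_0^tU(X_r)\,dr\Big)\le\pi(x)^{-1/2}\exp\big(ta^2\|U\|_\infty^2/\lambda\big).$$
Markov's inequality with the best $a$ gives
\begin{equation}\label{eq:chernoff}
\mathbb P_x\Big(\frac1t\int_0^tU(X_r)\,dr\ge\eta\Big)\le\pi(x)^{-1/2}\exp\Big(-\frac{t\lambda\eta^2}{4\|U\|_\infty^2}\Big).
\end{equation}
We may assume $\eta\le2$. Take $U=(\mu/\pi)(g-\mu(g)-\eta)+\eta$. Then $\pi(U)=0$, and the event in \eqref{eq:chernoff} is $\{\widehat\mu_t(g)-\mu(g)\ge\eta\}$. By \eqref{eq:mixture}, $\mu/\pi\le2R$, so $\|U\|_\infty\le8R$. Also $\pi(x)\ge1/(2eR|\mcX|)$. It remains to insert item (1) and repeat the argument for $-g$. \qed

\begin{rk}[On the choice of $\alpha$]
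The value $z_0$ need not be known. The function $w_0/w_\alpha$ takes values in $(0,1]$, and its $\mu_\alpha$-mean $z_0/z_\alpha$ lies between $z_0/(z_0+\alpha)$ and $ez_0/\alpha$. Start from $\alpha=1$, and halve $\alpha$ until the time average of this function exceeds $1/4$. If every average is within $1/8$ of its mean, we stop no later than the first $\alpha\le z_0$. Then $\alpha\ge z_0/e$ throughout, and $\alpha\le8ez_0$ at the end, so item (2) applies with $R=22$. By item (1) and \eqref{eq:chernoff}, a round of length $C\Lambda\theta_L^{-1}\ln(|\mcX|/\varepsilon)$ has this accuracy with probability at least $1-\varepsilon$.
\end{rk}

\section{Time-dependent penalty $(\alpha_t)_{t\ge0}$}\label{sec:time}

We now take $\alpha_t=e^{-t/T}$. Let $(P_{r,t})_{0\le r\le t}$ be the transition matrices of the non-homogeneous chain whose generator at time $t$ is $M_{\alpha_t}$.

\begin{theorem}[Mixing time with exponential $f$ and exponential schedule]\label{thm:anneal}
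Suppose Assumptions \ref{assump:Q} and \ref{assump:H} hold. Let $\varepsilon\in(0,1)$ and $\rho=(\varepsilon/23)^4$, and let
\begin{equation}\label{eq:T}
T\ge\frac{C\Lambda}{\varepsilon\,\theta_L(\mu,\rho)}\ln\frac{|\mcX|}{\varepsilon}.
\end{equation}
Then
$$\max_{x\in\mcX}\|P_{0,t}(x,\cdot)-\mu\|_{TV}\le\varepsilon\qquad\text{for all }t\ge T\Big(\mcH_{\max}-c+\ln\frac{3e}{\varepsilon}\Big).$$
\end{theorem}

The matching lower bound holds even for an algorithm that knows the Hamiltonian up to a symmetry of $\mcX$, and so knows its minimum and its partition function.

\begin{theorem}[Lower bound for all algorithms]\label{thm:lower}
Suppose Assumption \ref{assump:Q} holds. For $\nu\in\mcP_L$, consider the $L$-Lipschitz Hamiltonians
$$\mcH_h(x):=-\ln\Big(\big(|\mcX|\,\nu(hx)\big)\vee\frac14\Big),\qquad h\in\Gamma.$$
Suppose that on each $\mcH_h$ an algorithm has cost at most $N$, and that its output is within total variation distance $1/4$ of the Gibbs distribution. Then
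$$N\ge\frac1{64\ov(\nu)}-\frac14.$$
\end{theorem}

Let $N_L$ be the infimum of the worst-case cost over all algorithms that have accuracy $1/4$ on every $L$-Lipschitz Hamiltonian.

\begin{corollary}[Near-optimality of landscape modification]\label{cor:opt}
Suppose Assumption \ref{assump:Q} holds. Then $N_L\ge1/(64\theta_L)-1/4$. Take $f(x)=e^x-1$, $c=\mcH(x_0)-LD$ for any state $x_0$, and $T=4C\Lambda\ln(4|\mcX|)/\theta_L$. On every $L$-Lipschitz Hamiltonian and from every initial state, the annealed chain reaches accuracy $1/4$ at cost
$$\mcO\Big(\frac{\Lambda(1+LD)\ln|\mcX|}{\theta_L}\Big)=\mcO\big(\Lambda(1+LD)\ln|\mcX|\big)\cdot(N_L+1).$$
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:lower} to a minimizer of the overlap. Then apply Theorem \ref{thm:anneal}, using $\theta_L(\mu,\rho)\ge\theta_L$ and $\mcH_{\max}-c\le2LD$.
\end{proof}

\begin{rk}[Beyond the worst case]
If $\nu\in\mcP_L(\mu,\rho)$, then the Gibbs distribution of $\mcH_{\mathrm{id}}$ is at most $\nu\vee(\gamma/4)$, so it also belongs to $\mcP_L(\mu,\rho)$. The factor $1/\theta_L(\mu,\rho)$ in \eqref{eq:T} is therefore unavoidable for any algorithm that handles this family and its images under $\Gamma$. Also $\theta_L(\mu,\rho)\ge\rho/(1+\|\mu/\gamma\|_\infty)$. For fixed $\varepsilon$, this factor is thus at most a constant times the cost of rejection sampling from $\gamma$.
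\end{rk}

\begin{rk}\label{rk:CZ}
Fix $L$, and suppose that $\mcH_{\min}$ is known. Theorem 5.3 and Lemma 6.1 of \citet{CZ21} together would give mixing time $\mcO(n^2)$ for every $L$-Lipschitz Hamiltonian on $\{-1,1\}^n$. Theorems \ref{thm:lower} and \ref{thm:spins} rule this out. Their proof applies the spectral gap inequality to a quantity $u_t$ that measures distance to $\mu$, whereas the inequality controls only the variance under the current modified target.
\end{rk}

\subsection{Proof of Theorem \ref{thm:anneal}}

The monotonicity in Lemma \ref{lem:f}(2) has the following consequences.

\begin{lemma}\label{lem:evolve}
Let $0\le r\le t$.
\begin{enumerate}
\item We have
$$\frac{z_0}{z_{\alpha_r}}\,\mu\le\mu_{\alpha_r}P_{r,t}\le\frac{z_{\alpha_t}}{\ell_{\alpha_t}}\,\mu_{\alpha_t}.$$
\item Let $\xi_r$ be a signed measure of total mass zero. Put $\xi_t=\xi_rP_{r,t}$, $g_t=\xi_t/\mu_{\alpha_t}$ and $\chi_t^2=\Var_{\mu_{\alpha_t}}(g_t)$. If $\mcE_{\mu_{\alpha_t}}(g_t)\ge\lambda\chi_t^2$ for all $t\in[r,r+T]$, then
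$$\chi_{r+T}\le e^{1-\lambda T}\chi_r.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Since $(w_\alpha\gamma)M_\alpha=0$, the backward equation gives
$$\frac{d}{dr}\big[(w_{\alpha_r}\gamma)P_{r,t}\big]=\Big(\frac{dw_{\alpha_r}}{dr}\,\gamma\Big)P_{r,t}\le0.$$
Hence $(w_{\alpha_r}\gamma)P_{r,t}\ge w_{\alpha_t}\gamma\ge z_0\mu$, which is the lower bound in (1). With $w_\alpha/\ell_\alpha$ in place of $w_\alpha$ the derivative is non-negative. This gives the upper bound, because $\mu_{\alpha_r}\le w_{\alpha_r}\gamma/\ell_{\alpha_r}$.

For (2), write
$$\ell_{\alpha_t}\chi_t^2=\sum_x\frac{\xi_t(x)^2}{\gamma(x)}\cdot z_{\alpha_t}\cdot\frac{\ell_{\alpha_t}}{w_{\alpha_t}(x)}.$$
The last two factors are non-increasing in $t$. The forward equation for $\xi_t$ therefore gives
$$\frac d{dt}\big(\ell_{\alpha_t}\chi_t^2\big)\le-2\ell_{\alpha_t}\mcE_{\mu_{\alpha_t}}(g_t)\le-2\lambda\,\ell_{\alpha_t}\chi_t^2.$$
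Integrate, and note that $\ell_{\alpha_r}/\ell_{\alpha_{r+T}}\le e^2$ by Lemma \ref{lem:f}(3).
\end{proof}

In the setting of (2), $\|\xi_t\|_{TV}$ is non-increasing in $t$ and is at most $\chi_t/2$. Define $t_0$ by $\alpha_{t_0}=\varepsilon z_0/3$. Since $e^{c-\mcH_{\max}}\le z_0\le e$,
$$0<t_0\le T\big(\mcH_{\max}-c+\ln(3/\varepsilon)\big).$$
It suffices to treat $t\ge t_0+T$. We compare in turn the four measures
$$P_{0,t}(x,\cdot),\qquad\mu_1P_{0,t},\qquad\mu_{\alpha_{t_0}}P_{t_0,t},\qquad\mu.$$

First, the chain forgets $x$. For $t\in[0,T]$, Lemma \ref{lem:f}(3) gives $e^{-2}\le w_{\alpha_t}\le e$. Comparing variances and Dirichlet forms with those of $\gamma$ yields $\lambda_2(-M_{\alpha_t})\ge1/(e^3\tau)$. Apply Lemma \ref{lem:evolve}(2) to $\xi_0=\delta_x-\mu_1$, for which $\chi_0^2\le e^3|\mcX|$. By \eqref{eq:T},
\begin{equation}\label{eq:step1}
\|P_{0,t}(x,\cdot)-\mu_1P_{0,t}\|_{TV}\le\varepsilon/3,\qquad t\ge T.
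\end{equation}

Next, let $\xi_t=\mu_1P_{0,t}-\mu_{\alpha_{t_0}}P_{t_0,t}$. For $t\in[t_0,t_0+T]$ we have $\varepsilon/(3e)\le\alpha_t/z_0\le1$. With $B:=25/\varepsilon$, \eqref{eq:mixture} then gives
$$\frac{z_{\alpha_t}}{\ell_{\alpha_t}}\le e+\frac{3e^2}{\varepsilon}\le B,\qquad\frac\gamma B\le\mu_{\alpha_t}\le\mu+\gamma.$$
By Lemma \ref{lem:evolve}(1), both measures in the definition of $\xi_t$ are at most $B\mu_{\alpha_t}$. Hence $\|g_t\|_\infty\le B$.

Suppose that $\chi_t\ge\varepsilon/5$ throughout this interval. Then $\chi_t^2/(16B^2)\ge\varepsilon^4/250000\ge\rho$. So the probability $\nu$ that Theorem \ref{thm:gap} associates with $g_t$ belongs to $\mcP_L(\mu,\rho)$, and
$$\mcE_{\mu_{\alpha_t}}(g_t)\ge\frac{\theta_L(\mu,\rho)}{22B\Lambda}\,\chi_t^2.$$
Lemma \ref{lem:evolve}(2) and \eqref{eq:T} now give
$$\chi_{t_0+T}\le eB\exp\Big(-\frac{\theta_L(\mu,\rho)\,T}{22B\Lambda}\Big)<\frac\varepsilon5,$$
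a contradiction. Thus $\chi_t<\varepsilon/5$ at some time in the interval, and
\begin{equation}\label{eq:step2}
\|\mu_1P_{0,t}-\mu_{\alpha_{t_0}}P_{t_0,t}\|_{TV}\le\varepsilon/10,\qquad t\ge t_0+T.
\end{equation}

Finally, Lemma \ref{lem:evolve}(1) gives $\mu_{\alpha_{t_0}}P_{t_0,t}\ge\mu/(1+\varepsilon/3)$ for all $t\ge t_0$. This measure is therefore within $\varepsilon/3$ of $\mu$. Together with \eqref{eq:step1} and \eqref{eq:step2}, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $A=\{\nu>\gamma/4\}$, so that $\gamma(A)\le4\ov(\nu)$. Outside $h^{-1}A$, the Hamiltonian $\mcH_h$ equals $\ln4$. Since $\gamma(e^{-\mcH_h})\ge1$, its Gibbs distribution gives mass at least $3/4$ to $h^{-1}A$. The algorithm therefore returns a point of $h^{-1}A$ with probability at least $1/2$.

Choose $h$ uniformly from $\Gamma$ and let $k=\lfloor4N\rfloor+1$. Run a second copy of the algorithm, with the same internal randomness, on the constant Hamiltonian $\ln4$. Interrupt it if it asks for a $k$-th evaluation. Let $E$ consist of the points it has evaluated and its output, if there is one. Then $|E|\le k$, and $E$ is independent of $h$. By transitivity, $E$ meets $h^{-1}A$ with probability at most $k\gamma(A)$.

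If $E$ misses $h^{-1}A$, the two runs agree until the second one ends. In that case the true run either makes at least $k$ evaluations or returns a point outside $h^{-1}A$. By Markov's inequality,
$$\frac12\le k\gamma(A)+\frac Nk\le4(4N+1)\ov(\nu)+\frac14.$$
Rearranging gives the claim. \qed

\section{Applications}\label{sec:apps}

We evaluate the overlap for spin systems in Section \ref{subsec:spins}, compare with classical annealing in Section \ref{subsec:SA}, and treat permutations in Section \ref{subsec:perm}.

\subsection{Spin systems with single-site updates}\label{subsec:spins}

Let $\mcX=\Gamma=\mathbb Z_q^n$ with $q\ge2$, and let $S$ consist of the vectors with exactly one non-zero coordinate. The proposal gives a uniform site a uniform new value. Here $|S|=(q-1)n$, $D=n$, $m\le q$ and $\tau\le n$, so $\Lambda=\mcO(q^2n^2)$. Define
$$\kappa_q(L):=\max_{1\le k<q}\ \max_{0\le\beta\le1}\Big\{\beta\ln\Big(1+\frac kq(e^L-1)\Big)-\ln\Big(1+\frac kq(e^{\beta L}-1)\Big)\Big\}.$$

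\begin{theorem}[The optimal exponent]\label{thm:spins}
For single-site updates on $\mathbb Z_q^n$ and every $L>0$,
\begin{equation}\label{eq:theta}
e^{n\kappa_q(L)}\le\frac1{\theta_L}\le e^{n\kappa_q(L)+L\sqrt n/4}.
\end{equation}
Consequently:
\begin{enumerate}
\item (Landscape modification) On every $L$-Lipschitz Hamiltonian, the annealed chain of Corollary \ref{cor:opt} reaches accuracy $1/4$ at cost
$$\mcO\Big((q^2\ln q)(1+L)\,n^4\,e^{n\kappa_q(L)+L\sqrt n/4}\Big).$$
\item (All algorithms) $N_L\ge e^{n\kappa_q(L)}/64-1/4$.
\end{enumerate}
\end{theorem}

\begin{rk}
Item (1) remains true if $T$ is computed from the explicit upper bound in \eqref{eq:theta}. We have $0<\kappa_q(L)<\ln q$, so for fixed $q$ and $L$ the chain is exponentially faster than enumeration. Moreover, $\kappa_2$ is non-decreasing and $\kappa_2(L)=L^2/32+\mcO(L^4)$ as $L\to0$. For binary spins, the whole class can therefore be sampled at polynomial cost exactly when $L=\mcO(\sqrt{\ln n/n})$.
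\end{rk}

\subsubsection{Proof of Theorem \ref{thm:spins}}

By Corollary \ref{cor:opt}, only \eqref{eq:theta} needs proof. Let $\mathcal K$ be the set of probability vectors $p$ on $\mathbb Z_q$ with $\max p\le e^L\min p$. For $p\in\mathcal K$ put
$$G_p(\beta):=\ln\Big(\frac1q\sum_j(qp_j)^\beta\Big),\qquad I(p):=-\min_{0\le\beta\le1}G_p(\beta).$$
Thus $I(p)$ is the information of \citet{Ch52} between $p$ and the uniform vector.

Each $p\in\mathcal K$ is a multiple of a point of the cube $[1,e^L]^q$, and hence a convex combination of normalized vertices of that cube. For $\beta\in[0,1]$, the function $p\mapsto e^{G_p(\beta)}$ is concave, so it attains its minimum at such a vertex. At a vertex with $k$ entries equal to $e^L$, the value of $-G_p(\beta)$ is the expression in the definition of $\kappa_q(L)$. Therefore $\max_{p\in\mathcal K}I(p)=\kappa_q(L)$.

For an optimal pair $(p,\beta)$, the product measure $\nu=p^{\otimes n}$ belongs to $\mcP_L$, and
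$$\ov(\nu)\le\sum_x\nu(x)^\beta\gamma(x)^{1-\beta}=e^{-n\kappa_q(L)}.$$
This is the first inequality in \eqref{eq:theta}.

For the second, note that $G_p$ is convex and vanishes at $0$ and $1$. So it has a minimizer $\beta(p)\in(0,1)$ with $G_p'(\beta(p))=0$. Hence
$$\tilde p_j:=\frac1q(qp_j)^{\beta(p)}e^{I(p)}$$
is a probability vector with $\sum_j\tilde p_j\ln(qp_j)=0$.

Let $\nu\in\mcP_L$, and let $p^i$ be the conditional law under $\nu$ of $x_i$ given $x_1,\dots,x_{i-1}$. Summing the defining inequalities of $\mcP_L$ over the later coordinates shows that $p^i\in\mathcal K$. Let $\tilde\nu$ be the law whose successive conditional laws are the vectors $\tilde p^i$. Under $\tilde\nu$, the variables $\Delta_i:=\ln(qp^i_{x_i})$ are martingale differences. Given the past, each takes values in an interval of length $L$, so its conditional variance is at most $L^2/4$. Moreover,
$$\ln\frac\nu\gamma=\sum_i\Delta_i,\qquad\ln\frac{\tilde\nu}\gamma=\sum_i\big(\beta(p^i)\Delta_i+I(p^i)\big).$$
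By Jensen's inequality,
\begin{align*}
\ln\ov(\nu)&=\ln\mathbb E_{\tilde\nu}\frac{\nu\wedge\gamma}{\tilde\nu}
\ge-\mathbb E_{\tilde\nu}\ln\frac{\tilde\nu}{\gamma}-\mathbb E_{\tilde\nu}\Big(-\sum_i\Delta_i\Big)_+\\
&\ge-n\kappa_q(L)-\frac12\,\mathbb E_{\tilde\nu}\Big|\sum_i\Delta_i\Big|\ge-n\kappa_q(L)-\frac{L\sqrt n}4.
\end{align*}
This completes the proof. \qed

\subsection{Comparison with classical simulated annealing}\label{subsec:SA}

Take $\mcX=\{-1,1\}^n$ with single-spin flips, and put $G(\beta):=\ln\cosh(\beta L/2)$. Then $\kappa_2(L)=\max_{0\le\beta\le1}\{\beta G(1)-G(\beta)\}$. Concavity of $\tanh$ on $[0,\infty)$ gives $G'(\beta r)\ge\beta G'(r)$ for $\beta,r\in[0,1]$. Integrating over $r$ yields $G(\beta)\ge\beta^2G(1)$, and so
\begin{equation}\label{eq:quartic}
4\kappa_2(L)\le\ln\cosh(L/2).
\end{equation}
By \emph{classical annealing} we mean the chain that at time $t$ uses the MH generator for $e^{-\beta_t\mcH}$, where $\beta:[0,\infty)\to[0,\infty)$ is non-decreasing. The choice $\beta_t\equiv1$ is the original MH chain.

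\begin{theorem}[Lower bound for every cooling schedule]\label{thm:SA}
Fix $L>0$ and $1<\zeta<\cosh(L/2)$. For all sufficiently large odd $n$, there is an $L$-Lipschitz Hamiltonian on $\{-1,1\}^n$ with the following property. For every non-decreasing schedule, classical annealing started from $\gamma$ is at total variation distance at least $1/3$ from $\mu$ at all times $t\le\zeta^n$.
\end{theorem}

By convexity, the same bound holds for the distance from the worst initial state. In view of \eqref{eq:quartic}, annealing the penalty instead of the temperature divides the worst-case exponent by at least four. For $L=4$, the two costs grow roughly as $1.27^n$ and at least $3.76^n$.

\begin{rk}
Importance sampling from $\gamma$ is governed by relative entropy rather than by Chernoff information \citep{CD18}. On the product target with $\mcH(x)=-\frac L2\sum_ix_i$, its exponent is $G'(1)-G(1)=L^2/8+\mcO(L^4)$. As $L\to0$, this too is asymptotic to $4\kappa_2(L)$.
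\end{rk}

\subsubsection{Proof of Theorem \ref{thm:SA}}

We use two wells that differ only at a depth where they no longer communicate. Choose $0<\beta_*<\bar\beta<1$ with $e^{G(\beta_*)}>\zeta$. Choose $a\in\mathbb Z+\frac12$ within distance $1$ of $\frac n2\tanh(\bar\beta L/2)$. With $Y(x):=\frac12\sum_ix_i\in\mathbb Z+\frac12$, define
$$\mcH^{\sym}:=-L|Y|,\qquad\mcH:=\mcH^{\sym}+L(-Y-a)_+.$$
Both are $L$-Lipschitz. We show that $\mu(Y<0)=o(1)$, while the chain has $Y_t<0$ with probability at least $1/2-o(1)$, uniformly in the schedule and in $t\le\zeta^n$.

The law at time $t$ depends continuously on the schedule in $L^1[0,t]$. We may therefore assume that $\beta_t$ is smooth and increases strictly from $0$ to $\infty$. Define $t_*$ by $\beta_{t_*}=\beta_*$.

\emph{Step 1: equilibrium estimates.} We have $\gamma(e^{\pm\beta LY})=e^{nG(\beta)}$ and $-\mcH\ge LY$. On $\{Y<0\}$,
$$-\mcH=L(|Y|\wedge a)\le\bar\beta L|Y|+(1-\bar\beta)La.$$
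Since $La=nG'(\bar\beta)+\mcO(1)$ and $G$ is strictly convex,
$$\mu(Y<0)\le\exp\Big(n\big[G(\bar\beta)+(1-\bar\beta)G'(\bar\beta)-G(1)\big]+\mcO(1)\Big)=o(1).$$
Let $\varpi$ be the law of $|Y|$ under the Gibbs distribution of $\beta_*\mcH^{\sym}$. That distribution is at most the sum of the two product measures with mean spin $\pm\tanh(\beta_*L/2)$. By Hoeffding's inequality, $\delta:=\varpi([a,\infty))$ is exponentially small in $n$. Also,
\begin{equation}\label{eq:middle}
\varpi(1/2)\le e^{L/2-nG(\beta_*)}.
\end{equation}

\emph{Step 2: the symmetric chain.} Under either Hamiltonian, $Y_t$ is a birth-and-death chain. Let $A_t^{\sym}$ and $A_t$ be its generators, and let $p_t$ be its law under $\mcH^{\sym}$, which is symmetric. Under $\mcH^{\sym}$, the process $|Y_t|$ jumps up from $k$ at rate $\frac12-\frac kn$, and down from $k\ge\frac32$ at rate $(\frac12+\frac kn)e^{-\beta_tL}$.

The usual monotone coupling shows that the law of $|Y_t|$ increases stochastically with the initial law and with the schedule. The initial law is stationary for $\beta=0$, so $|Y_r|$ dominates $|Y_0|$ for every $r\ge0$. Comparing the schedule with its shift by $r$, we see that $|Y_{t+r}|$ dominates $|Y_t|$. Also, $\varpi$ dominates the initial law and is stationary for $\beta_*$. Hence
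$$p_t(|Y|\ge a)\le\delta,\qquad t\le t_*.$$
For $k>0$, the net flow from $-k$ to $-k-1$ is $\frac d{dt}p_t(Y<-k)$, which we have just shown to be non-negative. Let $\Phi_t$ be the sum of these flows over $k\ge a$. Then $\int_0^{t_*}\Phi_t\,dt\le n\delta$.

\emph{Step 3: the true chain up to time $t_*$.} Regard both Hamiltonians as functions of $Y$. Put
$$\omega_t:=e^{-\beta_t(\mcH-\mcH^{\sym})},\qquad\tilde p_t:=\omega_tp_t.$$
Let $\bar Q$ be the generator of $Y$ under $Q$. Under $A_t$, the net flow of a measure $p$ from $k$ to a neighbour $k'$ is
$$e^{-\beta_t(\mcH(k)\vee\mcH(k'))}\Big(\bar Q(k,k')p(k)e^{\beta_t\mcH(k)}-\bar Q(k',k)p(k')e^{\beta_t\mcH(k')}\Big),$$
and the same formula holds for $A_t^{\sym}$ with $\mcH^{\sym}$. Now $\tilde p_te^{\beta_t\mcH}=p_te^{\beta_t\mcH^{\sym}}$. So the flows of $\tilde p_t$ under $A_t$ are those of $p_t$ under $A_t^{\sym}$, multiplied by factors in $(0,1]$. These factors equal $1$ except on the edges counted in $\Phi_t$. In the identity
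$$\frac{d\tilde p_t}{dt}-\tilde p_tA_t=\frac{d\omega_t}{dt}\,p_t+(\omega_t-1)(p_tA_t^{\sym})+\big(p_tA_t^{\sym}-\tilde p_tA_t\big),$$
the three terms on the right therefore have $\ell^1$ norms at most $Ln\delta\,d\beta_t/dt$, $2\Phi_t$ and $2\Phi_t$, for $t\le t_*$.

Since $\tilde p_0=p_0$, Duhamel's formula shows that the law of $Y_t$ under $\mcH$ is within $(L+4)n\delta$ of $\tilde p_t$ in $\ell^1$. Also $\|\tilde p_t-p_t\|_1\le\delta$. Thus, for $t\le t_*$, this law is within $o(1)$ of $p_t$, and $\mathbb P(Y_t<0)=1/2+o(1)$.

\emph{Step 4: the true chain after time $t_*$.} Let $t_*<t\le\zeta^n$. With an error $o(1)$, we may suppose that $Y_{t_*}$ has a symmetric law supported on $(-a,a)$. The rates from these states are symmetric, so the chain stopped at $\pm a$ is negative at time $t$ with probability $1/2$. It remains to show that, once at $-a$, the chain is unlikely to reach $-1/2$ within time $\zeta^n$.

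Let $Y'$ be the chain on $\{\frac12,\dots,a\}$ with the rates of Step 2 at $\beta_*$, with the jump above $a$ suppressed. Start it from its stationary law, which is $\varpi$ conditioned on $[\frac12,a]$. On $\{\frac32,\dots,a\}$, the process $-Y$ has upward rates at least as large as those of $Y'$, and downward rates at most as large. We can therefore couple them so that $-Y\ge Y'$ until $Y'$ visits $1/2$.

In stationarity, $Y'$ enters $1/2$ at the same rate as it leaves it, and this rate is at most $\varpi(1/2)/(1-\delta)$. The probability of a visit within time $\zeta^n$ is thus at most
$$(1+\zeta^n)\frac{\varpi(1/2)}{1-\delta},$$
which is $o(1)$ by \eqref{eq:middle} and the choice of $\beta_*$. \qed

\subsection{Permutations and spins of fixed composition}\label{subsec:perm}

Let $\mcX$ be the set of rearrangements of a word of length $n$ with at least two distinct letters. This includes permutations and Ising configurations of fixed magnetization. Let $\Gamma$ be the symmetric group acting on positions, and let $S$ be the set of all transpositions.

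\begin{corollary}
For random transpositions on $\mcX$ and every $L$-Lipschitz Hamiltonian, the annealed chain of Corollary \ref{cor:opt} reaches accuracy $1/4$ at cost
$$\mcO\big((1+L)\,n^5\ln n\big)\cdot(N_L+1).$$
\end{corollary}

\begin{proof}
We have $m=2$, $|S|=\binom n2$, $D\le n-1$ and $\ln|\mcX|\le n\ln n$. The random transposition walk on $\Gamma$ has spectral gap $2/(n-1)$ \citep{DS81}, and passing to $\mcX$ cannot decrease the gap. Hence $\Lambda=\mcO(n^3)$, and Corollary \ref{cor:opt} applies.
\end{proof}

We do not have a formula for $\theta_L$ in this case. The value of $T$ depends on it, but the comparison with all other algorithms does not require it to be evaluated.

\end{document}
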